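\documentclass[11pt]{article}
\usepackage{amsthm,mathtools,amsfonts,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\Dec}{Dec}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dx}{\mathcal{D}_{\mathbf{x}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Cmaj}{\mathcal{C}_{\mathrm{maj}}}
\newcommand{\Ckey}{\mathcal{C}_{\mathrm{key}}}

\title{Exponential Barriers to Robust Learning\\ under Noise of Bounded Magnitude}
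\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AGM} proved that every distribution-independently evolvable class can be learned to error $\opt+\epsilon$ whenever the flipping probabilities are below $\frac12$ and the noise has polynomially bounded magnitude. If the flipping probabilities are revealed, the same holds for every class learnable with statistical queries (SQs). We construct two classes over $\{0,1\}^d$ that mark the limits of these results. The first is a class of majority votes that is distribution-independently evolvable, yet has SQ complexity $2^{\Omega(d)}$ once the flipping probabilities may exceed $\frac12$ by an inverse polynomial. Thus evolvability does not imply agnostic SQ learnability. The second class is efficiently learnable, over every distribution, under both Massart and Tsybakov noise. Nevertheless, under noise of magnitude $1+o(1)$ that leaves almost all labels intact, even weak learning has SQ complexity $2^{\Omega(d)}$. Thus bounded magnitude is exponentially harder than the Tsybakov condition. The earlier separation between these models was quasi-polynomial and held for a fixed distribution. Both of our lower bounds are optimal up to the constant in the exponent.
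\end{abstract}

\section{Introduction}

Which kinds of label noise can an efficient learner withstand? A general answer was given by \citet{Kearns}: an algorithm that sees its data only through approximate expectations tolerates labels flipped at a fixed rate. When the rate varies from point to point, the answer depends on both the concept class and the restrictions placed on the rate. We work in the following setting.

\begin{definition}[Noisy Instance]
An instance consists of a target $f:\X\to\{\pm1\}$ from a class $\mathcal C$, a marginal distribution $\Dx$ on $\X$, and a noise function $\eta:\X\to[0,1]$. It defines a distribution $\D$ on pairs $(x,y)$: draw $x\sim\Dx$, and obtain $y$ by flipping $f(x)$ with probability $\eta(x)$. We write $\err_\D(h)=\pr[h(x)\neq y]$ and $\opt=\err_\D(f)$. Unless stated otherwise, $\eta<\frac12$ everywhere.
\end{definition}

\begin{definition}[Noise Conditions]
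The noise is \emph{Massart with gap $\gamma$} if $1-2\eta(x)\ge\gamma$ for all $x$. It is \emph{$(\alpha,A,t_0)$-Tsybakov} if $\pr[\eta(x)\ge\frac12-\xi]\le A\xi^{\alpha/(1-\alpha)}$ for all $\xi\in[0,t_0]$, where $\alpha\in(0,1)$, $A>0$ and $t_0\in(0,\frac12]$. It is \emph{$\beta$-clean} if $\pr[\eta(x)=0]\ge\beta$. Its \emph{magnitude} is $\mathcal M=1/\E[1-2\eta(x)]$.
\end{definition}

The last two notions are due to \citet{AGM}, who showed that each of the three conditions bounds the magnitude. Their Theorem 4.3, which extends a result of \citet{CKMY} on Massart noise, states that a distribution-independently evolvable class is learnable to error $\opt+\epsilon$ in time $\poly(d,1/\epsilon,\mathcal M)$. Their Theorem 5.5 gives the same guarantee for every SQ learnable class, provided that each example comes with its flipping probability.

Two questions arise about how far these results can be taken. First, \emph{does evolvability give tolerance to all label noise?} The one distribution-independently evolvable class recorded in that paper, the class of single points \citep{F09}, is easy to learn even agnostically. Moreover, the definition of magnitude makes sense without the restriction $\eta<\frac12$. Second, \emph{is the step from Massart or Tsybakov noise to bounded magnitude automatic?} If it were, evolvability could be replaced in Theorem 4.3 by tolerance to these milder models. We answer both questions in the negative for SQ algorithms.

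\subsection{Related Work}

Evolvability \citep{Valiant} is equivalent to learnability from correlational queries \citep{F08}. In the distribution-independent setting it is known mostly through negative results: it fails for decision lists \citep{F08}, and even for conjunctions \citep{F11}. We know of no earlier class that is distribution-independently evolvable and hard to learn agnostically.

The closest separations between noise models concern halfspaces under the Gaussian distribution. Homogeneous halfspaces are learnable there in polynomial time under Tsybakov noise with fixed parameters \citep{Tsy}. If one assumes only $\eta\le\frac12$, \citet{Gen} give an SQ lower bound of $d^{\Omega(\log(1/\epsilon))}$ and a nearly matching algorithm. Agnostic learning requires $d^{\Omega(1/\epsilon^2)}$ \citep{DKPZ}. Over arbitrary distributions these separations disappear, since halfspaces are then hard already under Massart noise \citep{DK,NT}. Indeed, a separation for a fixed distribution need not have any distribution-independent counterpart, as \citet{BHMS} showed for malicious and nasty noise.

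\citet{NT} also proved a quasi-polynomial SQ lower bound for weakly learning halfspaces when almost all labels are clean. Together with Theorem 5.5 of \citet{AGM}, this gives a quasi-polynomial gap between hidden and revealed flipping probabilities.

\subsection{Our Contributions}

Fix any integer $r\ge4$. Our classes are defined on $\{0,1\}^d$ for an infinite sequence of dimensions $d$. Each is specified by public tables of size $\poly(d)$, which the learner may read, and random tables work with probability $1-o(1)$. The first result shows that the noise tolerance of evolvable classes ends at $\frac12$.

\begin{theorem}[Informal; see Theorem~\ref{thm:maj}]
There is a distribution-independently evolvable class $\Cmaj$ for which attaining error $\opt+d^{-r}$ has SQ complexity $2^{\Omega(d)}$, under noise with $\eta\le\frac12+d^{3-2r}$ and magnitude at most $d^r$.
\end{theorem}

Notice that the unavoidable excess error is much larger than the amount by which $\eta$ exceeds $\frac12$. For large $r$ it is nearly the square root of that amount. Our second result stays below $\frac12$.

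\begin{theorem}[Informal; see Theorem~\ref{thm:key}]
There is a class $\Ckey$ that is SQ learnable to error $\opt+\epsilon$ over every distribution, in time $\poly(d,1/\epsilon,1/\gamma)$ under Massart noise with gap $\gamma$, and in time $(d/\epsilon)^{O(1/\alpha)}$ under Tsybakov noise with fixed $A,t_0$. However, weakly learning $\Ckey$ under $(1-d^{-r})$-clean noise has SQ complexity $2^{\Omega(d)}$.
\end{theorem}

We also show that the exponent $1/\alpha$ is necessary for $\Ckey$. Since this class is SQ learnable, it becomes easy when the flipping probabilities are revealed, so the gap between the two oracles of \citet{AGM} is exponential.

Both examples are extremal in two respects. Any class on $\{0,1\}^d$ can be learned by querying each point with tolerance $\epsilon2^{-d}$, so the bound $2^{\Omega(d)}$ cannot be improved. Also, replacing $\eta$ by $\eta'$ moves a query by at most $2\E|\eta-\eta'|$, so the perturbations $d^{3-2r}$ and $d^{-r}$ cannot be made $d^{-\omega(1)}$.

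The main difficulty is to learn over \emph{every} distribution. For a fixed distribution, one can store a key on one part of the domain and a hard function on the rest, as in \citet{BHMS}. An adversarial marginal simply avoids the first part. We make the location of that part depend on the key, so that avoiding it also reveals the key. Next, a majority of unbiased bits has a mean-zero polynomial that matches its sign, and noise below $\frac12$ cannot reverse the correlation with such a polynomial; this idea comes from \citet{Gen}. In our setting the bits need not look unbiased, since the marginal is arbitrary and the learner gradually acquires information about the target. We therefore encode both targets and points with a list-recoverable code \citep{PV,GUV}, and pass the symbols through random tables. Until the learner can decode the target, almost all bits look unbiased at all but polynomially many points, and a cubic polynomial absorbs the remaining bits. The lower bounds combine dual polynomials, in the spirit of \citet{Sherstov}, with the near-orthogonality argument of \citet{BFJKMR}.

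\section{Preliminaries}

Throughout, $\X=\{0,1\}^d$, $\epsilon\in(0,1)$, and asymptotic notation treats $r$ as a constant. For an instance with $\eta\le\frac12$, let $\sigma(x)=\Dx(x)(1-2\eta(x))f(x)$, and write $|\sigma|(U)=\sum_{x\in U}|\sigma(x)|$. Then
\begin{equation}\label{eq:sigma}
\E_\D[y\phi(x)]=\sum_x\sigma(x)\phi(x),\qquad \err_\D(h)-\opt=|\sigma|(\{h\ne f\}).
\end{equation}

\subsection{Statistical Queries and Evolvability}

A \emph{statistical query} is a function $\varphi:\X\times\{\pm1\}\to[-1,1]$ with a tolerance $\tau$. Any number within $\tau$ of $\E_\D[\varphi]$ is a valid answer. The query is \emph{correlational} (a CSQ) if $\varphi(x,y)=y\phi(x)$. Every query has the form $\phi_0(x)+y\phi_1(x)$ with $|\phi_0|,|\phi_1|\le1$ \citep{BF}.

A time bound for an SQ algorithm also bounds its inverse tolerance, and the time needed to evaluate its queries and its hypothesis. For the lower bounds, we call a possibly randomized algorithm \emph{$\tau$-limited} if it makes at most $2^{d/10}$ queries, each of tolerance at least $\tau$. Its computation is unrestricted. We use evolvability only through the following result.

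\begin{theorem}[\citealp{F08}]\label{thm:feldman}
A class is distribution-independently evolvable if and only if, in the absence of noise, a single CSQ algorithm learns it to error $\epsilon$ over every distribution in time $\poly(d,1/\epsilon)$.
\end{theorem}

\subsection{Useful Tools}

We apply Hoeffding's inequality in the following form: the average of $m$ independent mean-zero variables in $[-1,1]$ exceeds $a>0$ with probability at most $e^{-ma^2/2}$.

Let $k$ be a sufficiently large power of two, and set
\[
L=k^{2r}+1,\qquad q=k^{9r},\qquad s=50r,\qquad \ell=sk^2,\qquad d=k\log_2q,\qquad \Sigma=\F_q^s.
\]
Thus $L$ is odd, $q\ge L^4$, $k=d^{1-o(1)}$, and $|\Sigma|=\poly(d)$. We identify $\X$ with the polynomials in $\F_q[Y]$ of degree less than $k$. Fix an irreducible $E\in\F_q[Y]$ of degree $k$ and distinct $\omega_1,\dots,\omega_L\in\F_q$. For $x\in\X$, let $x^{(i)}=x^{k^i}\bmod E$. The \emph{symbol} of $x$ at position $j\in[L]$ is
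\[
x_j=\bigl(x^{(0)}(\omega_j),\dots,x^{(s-1)}(\omega_j)\bigr)\in\Sigma .
\]
This is the code of \citet{PV}. Since $x^{(0)}=x$, distinct elements of $\X$ share their symbol at fewer than $k$ positions, and independent uniform $x,x'$ satisfy $\pr[x_j=x'_j]\le1/q$. We include the short proof of the list-recovery property that we need.

\begin{lemma}[\citealp{PV,GUV}]\label{lem:code}
If $T\subseteq\Sigma$ and $|T|<k^s$, then
\[
\Dec(T)=\{x\in\X: x_j\in T\text{ for at least $\ell$ positions }j\}
\]
has fewer than $k^s$ elements, and can be computed in time $\poly(d)$.
\end{lemma}

\begin{proof}
By linear algebra, find a nonzero $P\in\F_q[Z_0,\dots,Z_{s-1}]$ that has degree less than $k$ in each variable and vanishes on $T$. If $x\in\Dec(T)$, then $P(x^{(0)},\dots,x^{(s-1)})\in\F_q[Y]$ has degree less than $\ell$ and at least $\ell$ roots, so it is zero. Reducing modulo $E$, we see that $x$ is a root of $P(Z,Z^k,\dots,Z^{k^{s-1}})$ in the field $\F_q[Y]/(E)$. This univariate polynomial is nonzero and has degree less than $k^s$. Its roots can be found in polynomial time, and each can be tested for membership in $\Dec(T)$.
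\end{proof}

\section{The Two Concept Classes}

Let $p=L^{-2}$. For each position $j$ we draw two tables, $H_j:\Sigma^2\to\{\pm1\}$ and $G_j:\Sigma^2\to\{0,1\}$. All entries are independent. Those of $H_j$ are uniform, and those of $G_j$ have mean $p$. For $w,x\in\X$, write
\[
t_j=H_j(w_j,x_j),\qquad g_j=G_j(w_j,x_j),\qquad t=\sum_{j=1}^Lt_j,\qquad N=\sum_{j=1}^Lg_j .
\]

\begin{definition}
Each class has one concept $f_w$ for every $w\in\X$:
\[
\Cmaj:\ f_w(x)=\sign(t),\qquad\qquad
\Ckey:\ f_w(x)=\begin{cases}\sign(t)&\text{if }N\ge1,\\ \prod_jt_j&\text{if }N=0.\end{cases}
\]
\end{definition}

Observe that a concept in $\Cmaj$ is the majority vote of $L$ among the $\poly(d)$ fixed features $x\mapsto H_j(c,x_j)$, where $j\in[L]$ and $c\in\Sigma$.

Our learner needs one property of the tables. A \emph{probe at $j$} is a product of one factor $K\in\{H_j,\,G_j-p\}$ and at most three further tables. These may repeat, but none may be the table that defines $K$. If $S\ni j$ is the set of positions involved, we view the probe as a function $\phi:\Sigma^S\times\Sigma^S\to[-1,1]$, where $\phi(a,b)$ evaluates each table at position $i$ on $(a_i,b_i)$. Set
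\[
\delta=L^{-6},\qquad m=L^{13},\qquad\theta=\delta/(2m).
\]

\begin{lemma}\label{lem:tables}
With probability $1-o(1)$, the following holds for every probe $\phi$ at every position $j$. Let $\nu$ be any nonnegative measure on $\Sigma^S$ of total mass at most $1$, such that $\nu(\{a:a_j=c\})\le\theta$ for all $c\in\Sigma$. Then
\[
\Bigl|\Bigl\{b_j:\ b\in\Sigma^S,\ \bigl|\textstyle\sum_a\nu(a)\phi(a,b)\bigr|>\delta\Bigr\}\Bigr|<m .
\]
\end{lemma}

\begin{proof}
Fix $\phi$, signs $e_1,\dots,e_m$, and tuples $b^1,\dots,b^m\in\Sigma^S$ with distinct $j$th entries. Let $\Phi(a)=\frac1m\sum_ie_i\phi(a,b^i)$. Call $c\in\Sigma$ \emph{bad} if $\Phi(a)>\delta/2$ for some $a$ with $a_j=c$.

Condition on all tables except the one that defines $K$. For fixed $a$, the $m$ summands use distinct entries of $K$, so they are independent and have mean zero. By Hoeffding's inequality, $c$ is bad with probability at most $|\Sigma|^3e^{-m\delta^2/8}=|\Sigma|^3e^{-L/8}$. Different symbols $c$ use different rows of $K$, so these events are independent. Hence there are $m$ bad symbols with probability at most $(|\Sigma|^4e^{-L/8})^m$.

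There are $O(L^4)$ probes, and at most $(2|\Sigma|^4)^m$ choices of signs and tuples for each. As $|\Sigma|=\poly(L)$, with probability $1-o(1)$ every choice has fewer than $m$ bad symbols. In that event, a violation of the lemma would give signs and tuples for which
\[
\delta<\sum_a\nu(a)\Phi(a)\le\frac\delta2+m\theta=\delta,
\]
a contradiction.
\end{proof}

\section{Learning over Every Distribution}

In this section we fix tables that satisfy Lemma~\ref{lem:tables}. Let $\mathcal S$ be the family of nonempty subsets of $[L]$ of size at most four, so that $|\mathcal S|\le L^4$. The \emph{state} of the learner is a family $\mu=(\mu_S)_{S\in\mathcal S}$, where $\mu_S$ is a probability distribution on $\Sigma^S$. It represents a guess about the symbols of the target. This resembles the relaxation of \citet{SA}, although we do not require the $\mu_S$ to be consistent with one another.

A \emph{local form} is a family $F=(F_S)_{S\in\mathcal S}$ of functions $F_S:\Sigma^S\to\mathbb R$. We write
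\[
F(w)=\sum_SF_S(w_S),\qquad\langle F,\mu\rangle=\sum_S\E_{a\sim\mu_S}[F_S(a)],
\]
where $w_S=(w_j)_{j\in S}$. States and local forms are vectors of dimension at most $L^4|\Sigma|^4$. We have $F(w)=\langle F,\mu^w\rangle$, where $\mu^w$ consists of the point masses at the tuples $w_S$. For a fixed $x$, let $N_x$ be the local form whose component at $\{j\}$ is $G_j(\cdot,x_j)$, and whose other components vanish. Then $N_x(w)=N$.

\paragraph{Exceptional Targets and Points.} Given a state $\mu$, let $T$ be the set of symbols $c$ such that $\mu_S(\{a:a_j=c\})>\theta$ for some $S$ and some $j\in S$. Then $|T|\le4L^4/\theta=8L^{23}<k^s$. Put
\[
z_j=t_j\one\{w_j\notin T\},\qquad v_j=t_j\one\{w_j\in T\}.
\]
A \emph{$j$-term} is either $(g_j-p)\one\{w_j\notin T\}$, or the product of $z_j$ with at most three factors chosen from $t_i,z_i,v_i$ (with $i\ne j$) and $g_i$ (with any $i$). If $S$ is its set of positions, a $j$-term is a function $\phi(w_S,x_S)$. For fixed $x$, we regard it as a local form with a single nonzero component, at $S$.

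Let $T'$ consist of the symbols $b_j$, taken over all $j$, all $j$-terms $\phi$, and all $b\in\Sigma^S$ with $|\E_{a\sim\mu_S}\phi(a,b)|>\delta$. Each $j$-term is a probe at $j$ multiplied by an indicator $\iota(a)$ that vanishes when $a_j\in T$. Thus Lemma~\ref{lem:tables} applies with $\nu=\iota\mu_S$. There are $O(L^4)$ terms, so $|T'|=O(L^4m)<k^s$. By construction,
\begin{equation}\label{eq:small}
x_j\notin T'\quad\Longrightarrow\quad|\langle\phi(\cdot,x_S),\mu\rangle|\le\delta\ \text{ for every $j$-term }\phi .
\end{equation}
Both $T$ and $T'$ can be found by enumeration. By Lemma~\ref{lem:code}, we can compute the lists $\Lambda=\Dec(T)$ of \emph{exceptional targets} and $\Lambda'=\Dec(T')$ of \emph{exceptional points} in polynomial time. We call $\mu$ \emph{diffuse} if $\sum_j\mu_{\{j\}}(T)\le L/2$.

The next lemma is the heart of the argument. To treat both classes together, let $W_x=N_x$ for $\Ckey$. For $\Cmaj$, let $W_x$ be the constant $1$, placed in the component $\{1\}$.

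\begin{lemma}\label{lem:cert}
Let $\mu$ be diffuse and $x\notin\Lambda'$. Then $\langle N_x,\mu\rangle\ge1/(4L)$. Moreover, we can compute in polynomial time a local form $R_x$, with entries at most $6L^4$ in absolute value, such that
\[
\langle R_x,\mu\rangle=0\qquad\text{and}\qquad f_w(x)R_x(w)\ge W_x(w)/2\quad\text{for all }w\notin\Lambda .
\]
\end{lemma}

\begin{proof}
Let $J=\{j:x_j\notin T'\}$, so that $|J|>L-\ell$. Using $g_j\ge0$ and applying \eqref{eq:small} to the terms $(g_j-p)\one\{w_j\notin T\}$, we get
\[
\langle N_x,\mu\rangle\ge\sum_{j\in J}\Bigl(p\bigl(1-\mu_{\{j\}}(T)\bigr)-\delta\Bigr)\ge p\Bigl(\frac L2-\ell\Bigr)-L\delta\ge\frac1{4L}.
\]
In particular, $\langle W_x,\mu\rangle\ge1/(4L)$ for both classes.

Let $u_i=v_i$ for $i\in J$, and $u_i=t_i$ for $i\notin J$. Define
\[
Z=\sum_{j\in J}z_j,\qquad n=\sum_{j\in J}z_j^2,\qquad u=\sum_{i=1}^Lu_i .
\]
Then $t=Z+u$, and $u_jz_j=0$ for $j\in J$. Consider the function of $w$ given by
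\begin{equation}\label{eq:cubic}
Q=t\bigl((Z-u)^2+n-u^2\bigr)=Z^3-u(Z^2-n)+nZ-2u^2Z .
\end{equation}
If $w\notin\Lambda$, fewer than $2\ell$ positions have $j\notin J$ or $w_j\in T$. Hence $|u|<2\ell$ and $n>L-2\ell$, and so $n-u^2\ge1$ for large $k$. Since $t$ is an odd integer, the first expression in \eqref{eq:cubic} yields
\begin{equation}\label{eq:sign}
\sign(t)\,Q\ge1\qquad\text{for all }w\notin\Lambda .
\end{equation}

We now expand the second expression.
\begin{itemize}
\item In each monomial of $Z^3$ or $nZ$, either some $z_j$ occurs exactly once, or the monomial is $z_j^3=z_j$.
\item As $Z^2-n=\sum_{i\ne j}z_iz_j$, the monomials of $u(Z^2-n)$ are $u_lz_iz_j$ with $i\neq j$. Such a monomial vanishes if $l=j$.
\item The monomials of $u^2Z$ are $u_iu_lz_j$. Such a monomial vanishes if $j\in\{i,l\}$.
\end{itemize}
So $Q$ is a signed sum of at most $5L^3$ products, each consisting of some $z_j$ with $j\in J$ and at most two factors at other positions. Multiplying by $W_x$ gives a signed sum of at most $5L^4$ $j$-terms with $j\in J$. Let $P_x$ be the resulting local form, so that $P_x(w)=W_x(w)Q$. By \eqref{eq:small}, the number $c_x=\langle P_x,\mu\rangle/\langle W_x,\mu\rangle$ satisfies $|c_x|\le20L^5\delta\le\frac12$.

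Take $R_x=P_x-c_xW_x$. Then $\langle R_x,\mu\rangle=0$, the entries are bounded as claimed, and $R_x(w)=W_x(w)(Q-c_x)$. If $W_x(w)=0$, both sides of the required inequality vanish. Otherwise $f_w(x)=\sign(t)$, and the inequality follows from \eqref{eq:sign}.
\end{proof}

Algorithm~\ref{alg} uses these forms to move its state towards the target. For $\Cmaj$ we run it with $\gamma=0$ and $\kappa=\epsilon/4$. For $\Ckey$ it receives $\gamma\in(0,1]$ as input, and $\kappa=\gamma\epsilon/(32L)$.

\begin{algorithm}[!ht]
Set $V:=49L^{12}|\Sigma|^4$, and let every $\mu_S$ be uniform\;
\For{$\lfloor8L^4V/\kappa^2\rfloor+1$ rounds}{
Compute $T,T',\Lambda,\Lambda'$, and record the hypothesis $f_{w'}$ for each $w'\in\Lambda$\;
Estimate $\sigma(x)$ within $\epsilon/(4k^s)$ for each $x\in\Lambda'$\;
Record the hypothesis that equals the sign of this estimate on $\Lambda'$, and $1$ elsewhere\;
\eIf{$\mu$ is diffuse}{
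let $F:=\sum_{x\notin\Lambda'}\bigl(\sigma(x)R_x-\frac\gamma2\Dx(x)N_x\bigr)$\;}{
let $F_{\{j\}}(c):=-\one\{c\in T\}$ for all $j$, with all other components zero\;}
Obtain $\widehat F$ by estimating each entry of $F$ within $\kappa/(4L^4)$\;
Replace $\mu$ by the Euclidean projection of $\mu+\frac{\kappa}{2V}\widehat F$ onto the set of states\;
}
Estimate the error of each recorded hypothesis within $\epsilon/8$, and \textbf{return} the best\;
\caption{\textsc{LearningViaListRecovery}}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Over every marginal distribution, Algorithm~\ref{alg} returns $h$ with $\err_\D(h)\le\opt+\epsilon$ in each of the following cases.
\begin{itemize}
\item[(i)] The target is in $\Cmaj$ and $\eta\le\frac12$. The algorithm then uses only CSQs, and runs in time $\poly(d,1/\epsilon)$.
\item[(ii)] The target is in $\Ckey$, $\eta\le\frac12$, and $\pr[1-2\eta(x)<\gamma]\le\epsilon/(16L^2)$. The algorithm then uses SQs, and runs in time $\poly(d,1/\epsilon,1/\gamma)$.
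\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:sigma}, each value $\sigma(x)$ and each error can be estimated with one CSQ. In a diffuse round, each entry of $F$ is the expectation of an efficiently computable function of $(x,y)$ bounded by $7L^4$. It therefore costs one query, which is correlational when $\gamma=0$. The set of states is a product of simplices, so the projection is efficient. This proves the bounds on the resources.

Let $f_w$ be the target. Call a round \emph{successful} if $w\in\Lambda$ or $|\sigma|(\X\setminus\Lambda')\le\epsilon/2$. In the first case the target itself is recorded. In the second case, the hypothesis built from the estimates errs at $x\in\Lambda'$ only if $|\sigma(x)|\le\epsilon/(4k^s)$, so by \eqref{eq:sigma} its excess error is at most $3\epsilon/4$. The final selection loses at most $\epsilon/4$. Hence it suffices to show that some round is successful.

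We claim that in every unsuccessful round,
\begin{equation}\label{eq:gap}
F(w)-\langle F,\mu\rangle\ge\kappa .
\end{equation}
If $\mu$ is not diffuse, then $\langle F,\mu\rangle<-L/2$, while $F(w)>-\ell$ because $w\notin\Lambda$. This gives \eqref{eq:gap}. If $\mu$ is diffuse, we apply Lemma~\ref{lem:cert}. In case (i), it gives $\langle F,\mu\rangle=0$ and $F(w)\ge\frac12|\sigma|(\X\setminus\Lambda')>\epsilon/4$. In case (ii), it gives
\begin{align*}
F(w)&\ge\frac12\sum_{x\notin\Lambda'}\Dx(x)\bigl(1-2\eta(x)-\gamma\bigr)N_x(w)\ge-\frac{\gamma L}2\pr[1-2\eta(x)<\gamma]\ge-\frac{\gamma\epsilon}{32L},\\
\langle F,\mu\rangle&\le-\frac\gamma{8L}\Dx(\X\setminus\Lambda')\le-\frac\gamma{8L}|\sigma|(\X\setminus\Lambda')<-\frac{\gamma\epsilon}{16L}.
\end{align*}
This establishes \eqref{eq:gap} in all cases.

Since $\|\mu^w-\mu\|_1\le2L^4$, it follows that $\langle\widehat F,\mu^w-\mu\rangle\ge\kappa/2$. The entries of $\widehat F$ are at most $7L^4$ in absolute value, so $\|\widehat F\|_2^2\le V$. Therefore
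\[
\Bigl\|\mu+\frac\kappa{2V}\widehat F-\mu^w\Bigr\|_2^2\le\|\mu-\mu^w\|_2^2-\frac{\kappa^2}{4V}.
\]
Projection does not increase the distance to the state $\mu^w$, and the initial squared distance is at most $2L^4$. So the rounds cannot all be unsuccessful.
\end{proof}

\section{Labels Hidden from Statistical Queries}

We now develop the tools for both lower bounds. Given a function $\psi$ of $(t_1,g_1,\dots,t_L,g_L)$, let $\psi_w(x)$ be its value at the table entries selected by $w$ and $x$. Expectations of $\psi$ itself refer to independent arguments, with $t_j$ uniform and $g_j$ of mean $p$. We call $\psi$ \emph{hidden} if $|\psi|\le1$ and its conditional expectation is zero given the arguments at any $2k$ positions.

\begin{lemma}\label{lem:sq}
Let $\psi$ be hidden. With probability $1-o(1)$ over the tables, the following holds for every $\tau\ge2^{-d/10}$. Suppose that for at least half of all $w\in\X$ we are given a distribution $\D^w$ with uniform marginal, such that
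\[
\E_x\bigl|\E_{\D^w}[y\mid x]-\psi_w(x)\bigr|\le\tau/2 .
\]
Then for every $\tau$-limited algorithm there are such a $w$ and a valid oracle for $\D^w$ under which the output satisfies $\err_{\D^w}(h)\ge(1-\tau)/2$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $M$ be the matrix with entries $2^{-d}\psi_w(x)$. Its operator norm satisfies
\[
\|M\|^4\le\operatorname{tr}\bigl((MM^{\top})^2\bigr)=\E_{w,w',x,x'}\bigl[\psi_w(x)\psi_w(x')\psi_{w'}(x)\psi_{w'}(x')\bigr],
\]
where $w,w',x,x'$ are independent and uniform. Suppose that $w\ne w'$ and $x\ne x'$. Outside a set of fewer than $2k$ positions, we have both $w_j\ne w'_j$ and $x_j\ne x'_j$, so the cell $(w_j,x_j)$ is read only by the first factor. Conditioning on all other cells shows that the product has mean zero over the tables. Hence $\E\|M\|^4\le2^{1-d}$, and by Markov's inequality $\|M\|^2\le2^{-2d/5}$ with probability $1-o(1)$. In that event, every $\phi:\X\to[-1,1]$ satisfies
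\begin{equation}\label{eq:few}
\pr_w\Bigl[\bigl|\E_x[\phi(x)\psi_w(x)]\bigr|>\tau/2\Bigr]\le\frac{4\|M\|^2}{\tau^2}\le4\cdot2^{-d/5}.
\end{equation}

Let the oracle answer a query $\phi_0(x)+y\phi_1(x)$ with $\E_x[\phi_0(x)]$ whenever that answer is valid, and with the true value otherwise. Fix the coins of the algorithm, and consider the run in which it always receives $\E_x[\phi_0(x)]$. The queries and the output $h$ of this run do not depend on $w$. Apply \eqref{eq:few} to $h$ and to each $\phi_1$ of the run. Except for an $O(2^{-d/10})$ fraction of the $w$, all of its answers are valid and $|\E_{\D^w}[yh(x)]|\le\tau$. Averaging over the coins proves the lemma.
\end{proof}

\begin{lemma}\label{lem:typical}
Let $\chi$ be a $\{0,1\}$-valued function of $(t_1,g_1,\dots,t_L,g_L)$. With probability $1-o(1)$ over the tables, at least half of all $w$ satisfy $|\E_x[\chi_w(x)]-\E[\chi]|\le1/L$, where $x$ is uniform.
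\end{lemma}

\begin{proof}
Fix $w$. Over the choice of the tables, $\E_x[\chi_w(x)]$ has mean $\E[\chi]$. The variables $\chi_w(x)$ and $\chi_w(x')$ are independent unless $x_j=x'_j$ for some $j$, so the variance is at most $L/q\le L^{-3}$. By Chebyshev's inequality, $w$ violates the bound with probability at most $1/L$. Markov's inequality completes the proof.
\end{proof}

\section{Evolvability Does Not Imply Tolerance beyond One Half}

We need a hidden function that agrees with $\sign(t)$ on a noticeable set and is very small elsewhere. Interpolation gives a hidden function with small support, and averaging over the interpolation nodes spreads out its unwanted values.

\begin{lemma}\label{lem:dual}
There is a hidden function $\psi$, depending only on $t$, such that $\psi=t$ when $|t|=1$, and $|\psi|\le128k^{2-2r}$ otherwise.
\end{lemma}

\begin{proof}
Let $a_0=k^{r-1}/4$, and let $a$ be one of the $a_0/2$ odd integers between $a_0$ and $2a_0$. The nodes $b_i=(2i-1)a$, for $i\in[k]$, are odd and lie in $(1,\sqrt L)$. If $P$ is an odd polynomial of degree less than $2k$, then $P(t)/t$ is a polynomial of degree less than $k$ in $t^2$. Lagrange interpolation therefore gives
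\[
P(1)=\sum_{i=1}^k\frac{\lambda_i}{b_i}P(b_i),\qquad\lambda_i=\prod_{l\in[k]\setminus\{i\}}\frac{b_l^2-1}{b_l^2-b_i^2}.
\]
Differentiating $\cos(\pi z/2)=\prod_{l\ge1}\bigl(1-z^2/(2l-1)^2\bigr)$ at $z=2i-1$ shows that
\[
\prod_{l\ge1,\ l\ne i}\Bigl|1-\frac{(2i-1)^2}{(2l-1)^2}\Bigr|=\frac{\pi(2i-1)}4 .
\]
The factors with $l>k$ are less than one, so $|\lambda_i|\le4/(\pi(2i-1))$.

Let $\nu_a$ be the odd function on the integers with $\nu_a(1)=1$ and $\nu_a(b_i)=-\lambda_i/b_i$, which vanishes at all other positive integers. Then $\sum_t\nu_a(t)P(t)=0$ for every polynomial $P$ of degree at most $2k$: the even part cancels by symmetry, and the odd part by interpolation. The same holds for the average $\nu$ of the $\nu_a$ over all choices of $a$. For given $t$ and $i$, at most one choice has $(2i-1)a=|t|$. Thus, for $|t|>1$,
\[
|\nu(t)|\le\frac2{a_0}\sum_{i\ge1}\frac4{\pi(2i-1)^2a_0}=\frac\pi{a_0^2}\le64k^{2-2r}.
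\]

Let $B(t)$ be the probability that $L$ uniform signs sum to $t$, and set $\psi=\nu(t)B(1)/B(t)$. For odd $|t|\le\sqrt L$, Stirling's formula gives $B(1)/B(t)\le e^{1/2}+o(1)\le2$, so $\psi$ has the stated values and bounds. Finally, for $|I|\le2k$, the conditional expectation of $\prod_{j\in I}t_j$ given $t$ is a polynomial $P(t)$ of degree at most $2k$ \citep{MP}. Hence $\E[\psi\prod_{j\in I}t_j]=B(1)\sum_t\nu(t)P(t)=0$, which means that $\psi$ is hidden.
\end{proof}

\begin{theorem}\label{thm:maj}
With probability $1-o(1)$ over the tables, $\Cmaj$ has the following properties.
\begin{itemize}
\item[(i)] It is CSQ learnable over every distribution in time $\poly(d,1/\epsilon)$, and hence distribution-independently evolvable.
\item[(ii)] For every $2^{-d/10}$-limited algorithm there is an instance with uniform marginal, $\eta\le\frac12+d^{3-2r}$ and $0<\mathcal M\le d^r$, on which some valid oracle forces $\err_\D(h)>\opt+d^{-r}$ with probability $1-o(1)$.
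\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper}(i) with $\eta=0$, and Theorem~\ref{thm:feldman}.

For (ii), take $\psi$ from Lemma~\ref{lem:dual}. Give the target $f_w$ the noise function $\eta=(1-f_w\psi_w)/2$, so that $\E[y\mid x]=\psi_w(x)$. Then $\eta=0$ where $|t|=1$. Elsewhere $|\eta-\frac12|\le64k^{2-2r}\le d^{3-2r}$.

We have $\pr[|t|=1]=(1+o(1))\sqrt{8/(\pi L)}$. By Lemma~\ref{lem:typical}, for at least half of all $w$ the points with $|t|=1$ have mass at least $\frac32k^{-r}$. For these $w$,
\[
\mathcal M^{-1}=1-2\opt=\E_x[f_w(x)\psi_w(x)]\ge\tfrac32k^{-r}-128k^{2-2r}\ge k^{-r}.
\]
So $0<\mathcal M\le d^r$. Lemma~\ref{lem:sq} with $\tau=2^{-d/10}$ now forces an excess error of at least $(k^{-r}-\tau)/2>d^{-r}$.
\end{proof}

In the instances of part (ii), the best concept in $\Cmaj$ has error at most $\opt$. The lower bound therefore applies to agnostic learning.

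\section{Bounded Magnitude Is Harder than Tsybakov Noise}

For $\Ckey$, the adversary only needs to silence the labels on the small region where $N\ge1$. The Massart and Tsybakov conditions limit its ability to do so, but a bound on the magnitude does not.

\begin{theorem}\label{thm:key}
With probability $1-o(1)$ over the tables, $\Ckey$ has the following properties.
\begin{itemize}
\item[(i)] It is SQ learnable to error $\opt+\epsilon$ over every distribution. The time is $\poly(d,1/\epsilon,1/\gamma)$ under Massart noise with gap $\gamma$, and $(d/\epsilon)^{O(1/\alpha)}$ under $(\alpha,A,t_0)$-Tsybakov noise with fixed $A$ and $t_0$.
\item[(ii)] Let $\tau=2^{-d/10}$. For every $\tau$-limited algorithm there is a $(1-d^{-r})$-clean instance with uniform marginal, $\eta<\frac12$, $\opt\le d^{-r}$ and $\mathcal M\le1+2d^{-r}$, on which some valid oracle forces $\err_\D(h)\ge(1-\tau)/2$ with probability $1-o(1)$.
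\item[(iii)] For each fixed $\alpha\in(0,\frac12]$, statement (ii) also holds with $\tau=4d^{-r/\alpha}$ and an instance that is in addition $(\alpha,1,\frac14)$-Tsybakov.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), we check the hypothesis of Theorem~\ref{thm:upper}(ii). Massart noise satisfies it with its own gap. Tsybakov noise satisfies it with
\[
\gamma=2\min\Bigl\{t_0,\Bigl(\frac\epsilon{16AL^2}\Bigr)^{(1-\alpha)/\alpha}\Bigr\}.
\]

For the lower bounds, let $\psi=\one\{N=0\}\prod_jt_j$. This function is hidden because $L>2k$. Since $\pr[N\ge1]\le pL=1/L$, Lemma~\ref{lem:typical} shows that for at least half of all $w$ the region $U_w=\{x:N\ge1\}$ has mass at most $2/L\le d^{-r}$. For such a $w$ and a parameter $\rho\in(0,1)$, set
\[
\eta(x)=\frac{1-\rho}2\ \text{ on }U_w,\qquad\eta(x)=0\ \text{ elsewhere}.
\]
This noise is $(1-d^{-r})$-clean and below $\frac12$, which gives the bounds on $\opt$ and $\mathcal M$. The conditional mean $\E[y\mid x]$ equals $\psi_w(x)$ outside $U_w$, and differs from it by $\rho$ on $U_w$. Hence
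\[
\E_x\bigl|\E[y\mid x]-\psi_w(x)\bigr|\le2\rho/L .
\]
Part (ii) follows from Lemma~\ref{lem:sq} by taking $\rho=2^{-d}$.

For (iii), take $\rho=2(2/L)^{(1-\alpha)/\alpha}$. If $\xi<\rho/2$, no point has $\eta\ge\frac12-\xi$. If $\rho/2\le\xi\le\frac14$, such points have mass at most $2/L\le\xi^{\alpha/(1-\alpha)}$. So the noise is $(\alpha,1,\frac14)$-Tsybakov. Moreover, $2\rho/L=2(2/L)^{1/\alpha}\le\tau/2$, and Lemma~\ref{lem:sq} applies again.
\end{proof}

\paragraph{Remark.} By part (i) with $\gamma=1$, the class $\Ckey$ is SQ learnable without noise. Theorem 5.5 of \citet{AGM} therefore learns the instances of part (ii) in polynomial time if the flipping probabilities are revealed, and it does so by estimating expectations only. On these instances the additional information is a single bit per example, which is zero for all but a $d^{-r}$ fraction of the points.

\section{Concluding Remarks}

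We have shown that the noise tolerance theorem for evolvable classes cannot be extended in either of two directions. Its restriction to flipping probabilities below $\frac12$ cannot be relaxed by any inverse polynomial, and its evolvability hypothesis cannot be weakened to Massart and Tsybakov tolerance. Our lower bounds are unconditional, but they concern SQ algorithms, and our classes rely on random tables of polynomial size. It would be interesting to have explicit examples, or analogous separations for all efficient algorithms under a standard assumption. We also leave open whether, over all distributions, learnability in time $\poly(d,1/\epsilon,1/\gamma)$ under Massart noise implies efficient learnability under Tsybakov noise.

\end{document}
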